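# The Worst-Case Recall of Two-Stage Approximate Top-K

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage approximate Top-$K$ splits $N$ scores into $B$ buckets and keeps the best $K'$ of each. Samaga et al. (2026) compute its expected recall when the top scores sit at random positions. In their main applications, however, the scores are $Wx$ for a fixed $W\in\mathbb R^{N\times d}$, so one assignment of rows to buckets serves every query $x$. We ask what recall can be guaranteed for all queries at once. We obtain: (i) a finite-size guarantee for every $W$ after a single shuffle of its rows; (ii) the exact limiting minimax recall, an explicit function of $\alpha=d\ln(N/K)/(2K)$, which shows that no layout guarantees more than the shuffle; (iii) the number of candidates needed for a given recall, which is exponential in $\alpha$ and which $K'>1$ reduces by a factor of order $1+\alpha$; and (iv) the same exact law for Gaussian $W$, with $\ln\ln(N/K)$ replacing $\ln(N/K)$.

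## 1 Introduction

Maximum inner product search (MIPS) and sparse feedforward layers both need the $K$ largest entries of a product $Wx$. Exact selection is slow on accelerators, so Chern et al. (2022) first filter the scores through buckets, keeping one score per bucket. Key et al. (2024) and Samaga et al. (2026) keep $K'$ scores per bucket, which leaves far fewer candidates to sort at the same expected recall.

The expectation in these analyses is over the positions of the top scores. When the first stage is fused with the matrix multiplication, the order in which the rows of $W$ are stored determines the buckets. Shuffling the rows once justifies the analysis for any query chosen independently of the shuffle. It does not cover queries that depend on the layout, such as those of a network trained through the approximation or of a user who reacts to earlier answers.

We therefore study the worst query. Since a query has only $d$ degrees of freedom, one might hope to arrange the rows so that no query can crowd its top scores into few buckets. *Our main result determines exactly how much recall the best arrangement can guarantee, and shows that a random shuffle already achieves it.* With $K'$ and $K/B$ fixed, expected recall is a valid guarantee for all matrices and queries when $K\gg d\ln(N/K)$. It fails by a constant once $K$ is comparable to $d\ln(N/K)$.

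**For the upper bound**, we combine a classical count of the possible top-$K$ sets with a tail bound on bucket overflow.

**For the lower bound**, which is the main technical work, we exhibit one matrix on which every layout does as badly as this union bound allows.

## 2 Background

### 2.1 K-sets and the moment curve

Let $w_1,\dots,w_N$ be the rows of $W$. A set $U$ of $K$ rows is a *$K$-set* if some query scores every row of $U$ strictly above every other row. We write $\mathcal F(W)$ for the family of $K$-sets, and put
$$m=\lfloor d/2\rfloor,\qquad L=\ln(N/K).$$

The *moment curve matrix* has rows $w_i=(i,i^2,\dots,i^d)$. Up to an additive constant, its scores are an arbitrary polynomial in $i$ of degree at most $d$. Placing roots just outside the ends of intervals shows that every union of at most $m$ intervals with $K$ rows in total is a $K$-set. A union with fewer rows lies inside a $K$-set, since we can lengthen its intervals.

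### 2.2 Positive correlation

A *coin* is a random bit, and all coins are independent. The inequality of Harris (1960) states that two increasing functions of coins have nonnegative covariance. To *pin* a coin is to fix it at 1. We write $\mathbb E_S$ for expectation after pinning the coins in $S$.

## 3 Problem Setup

A *layout* $G$ partitions the rows into buckets $G_1,\dots,G_B$ of size $N/B$. Storing the rows in a suitable order realizes any layout with the usual strided kernel. We assume $d,K<N$, work in exact arithmetic, and consider queries whose top-$K$ set is unique.

**Worst-case recall.** Let $f(j)=\max(0,j-K')$. If the top-$K$ set is $U$, the algorithm misses exactly
$$\ell(U)=\sum_{b=1}^B f(|U\cap G_b|)$$
of its elements. The worst-case recall is $1-\operatorname{loss}(W,G)$, where
$$\operatorname{loss}(W,G)=\max_{U\in\mathcal F(W)}\ell(U)/K .$$

**Objective.** We want to determine $\max_W\min_G\operatorname{loss}(W,G)$. The layout may depend on $W$ in any way.

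## 4 Related Work

Chen et al. (2020), Chern et al. (2022), Key et al. (2024) and Samaga et al. (2026) analyze bucketed selection for one randomly placed input. Haepers et al. (2026) extend this analysis to several stages and show experimentally that a bit-reversal layout helps on clustered scores. Dziarmaga et al. (2026) instead filter each input with a sampled threshold. We know of no earlier analysis of the recall of one layout over all queries.

Our problem is also one of coloring points with respect to halfspaces. The moment curve is a standard obstruction in that area (Smorodinsky, 2010; Jartoux et al., 2022), where the usual goals are proper or conflict-free colorings.

If only intervals of one fixed length are allowed, a good layout for the moment curve is essentially an unbalanced expander or condenser. For the closely related dispersers and extractors, Radhakrishnan and Ta-Shma (2000) show that random constructions are optimal up to constant factors. Our lower bound has the exact constant, and obtains it by varying the interval lengths.

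Several ingredients are known. The count of $K$-sets follows Clarkson and Shor (1989), and its Gaussian analogue starts from a formula of Leroux and Rademacher (2023). Large deviations for occupancy counts are studied by Dupuis et al. (2004). Lemma 1 rests on a comparison due to Denuit et al. (2001). Our potential is a logarithmic Doob transform, and our pinning step resembles the passage to a spread subfamily in Alweiss et al. (2021).

## 5 The Original Algorithm

The first stage keeps the top $K'$ scores in each bucket. The second sorts these $BK'$ candidates and returns the best $K$. Samaga et al. (2026) show that a uniformly random $U$ has expected loss $(B/K)\,\mathbb E f(X)$, where $X$ is hypergeometric with parameters $(N,K,N/B)$.

Put $\lambda=K/B$. For fixed $\lambda$, as $K$ and $N/K$ grow, this expected loss tends to
$$\varepsilon_0=\mathbb E f(P)/\lambda,\qquad P\sim\operatorname{Poisson}(\lambda).$$
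The dimension $d$ plays no role in this expression.

## 6 Method

### 6.1 Algorithm

**Step 1: Shuffle once.** Store the rows of $W$ in a uniformly random order.

**Step 2: Answer queries.** Run the original algorithm on the stored matrix and translate the returned indices back.

### 6.2 Analysis

Define
$$h_\theta(z)=\sum_{j\ge0}\frac{z^je^{\theta f(j)}}{j!},\qquad \Lambda(\theta)=\min_{z>0}\Big\{\frac{\ln h_\theta(z)}{\lambda}-\ln\frac{ez}{\lambda}\Big\},$$
and, for $\alpha\ge0$,
$$\varepsilon(\alpha)=\inf_{\theta>0}\frac{\alpha+\Lambda(\theta)}{\theta}.\tag{1}$$
Here $\Lambda$ measures the cost of overflow for one $K$-set, and $e^{\alpha K}$ stands for the number of $K$-sets.

For $\theta>0$, substituting $z=\lambda e^{-\theta\zeta}$ gives
$$\Lambda(\theta)=\min_\zeta\big\{\lambda^{-1}\ln\mathbb E e^{\theta(f(P)-\zeta P)}+\theta\zeta\big\}.\tag{2}$$
The Gibbs variational inequality then shows that, for every law $\pi$ with mean $\lambda$,
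$$\mathrm{KL}(\pi\,\|\operatorname{Poisson}(\lambda))\le\alpha\lambda\quad\Longrightarrow\quad\varepsilon(\alpha)\ge\mathbb E_\pi f/\lambda.\tag{3}$$

Taking $\pi$ Poisson in (3), and $\zeta=0$ with $\theta\to0$ in (2), gives $\varepsilon(0)=\varepsilon_0$. Moving a little Poisson mass from $K'$ equally to $K'\pm1$ shows that $\varepsilon(\alpha)>\varepsilon_0$ for all $\alpha>0$. As a finite infimum of increasing affine functions, $\varepsilon$ is nondecreasing and continuous on $[0,\infty)$.

**Theorem 1.** *For every $W$ and $\gamma\in(0,1)$, a uniformly random layout satisfies*
$$\operatorname{loss}(W,G)\le\varepsilon\Big(\frac{\ln|\mathcal F(W)|+\ln(e\sqrt K/\gamma)}{K}\Big)$$
*with probability at least $1-\gamma$. Moreover,*
$$\ln|\mathcal F(W)|\le H:=\ln\Big(2\binom Nm\Big)+(d-m)\ln\Big(1+\frac Kd\Big)+d\ln(2e).$$

The proof is in Appendix A.1. For $d\le K$ we have $H\le mL+O(d\ln(eK/d))$. Our main theorem says that the resulting guarantee cannot be improved.

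**Theorem 2.** *Fix $K'$, $\lambda$ and $\alpha>0$. Let $K\to\infty$ with*
$$K/B=\lambda,\qquad L\to\infty,\qquad \ln L=o(\ln K),\tag{4}$$
*and suppose $dL/(2K)\to\alpha$. Then*
$$\max_W\min_G\operatorname{loss}(W,G)\longrightarrow\varepsilon(\alpha).$$
*For every $W$, a random layout has loss at most $\varepsilon(\alpha)+o(1)$ with probability $1-o(1)$. For the moment curve matrix, every layout has loss at least $\varepsilon(\alpha)-o(1)$.*

**Remark.** The two growth conditions in (4) hold whenever $K=N^{c+o(1)}$ with $0<c<1$.

To prove the lower bound, we build a bad $K$-set in rounds. Each round selects random intervals that favor buckets which are already crowded. The loads are increasing functions of coins, so Harris's inequality makes such intervals essentially as common as in a random layout, whatever the actual layout is.

Interval lengths are chosen so that a favorable interval has probability about $K/N$, which makes full use of each of the $m$ available intervals. Pinning a few coins keeps the number of selected rows concentrated. Appendix A.2 has the details.

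### 6.3 Implementation

The kernels are unchanged. To certify a recall target for all queries, evaluate (1) at $\alpha=(H+\ln(e\sqrt K/\gamma))/K$ during the parameter sweep. Every choice of $\theta,z>0$ gives a valid bound, so the minimization need not be exact.

## 7 Results and Discussion

### 7.1 How much a larger K' helps

Fix a recall target $1-\tau$. Let $\rho=BK'/K=K'/\lambda$ be the number of candidates per output, and let $\rho^*$ be the infimum of those $\rho$ for which $\varepsilon(\alpha)\le\tau$.

**Corollary 1.** *For $0<\tau<1/2$, with constants depending only on $\tau$,*
$$\rho^*=\begin{cases}\Theta(e^{\alpha/\tau})&\text{if }K'=1,\\ \Theta\big(e^{\alpha/\tau}/(1+\alpha)\big)&\text{if }K'\ge2.\end{cases}$$

The proof is in Appendix A.3. The factor $e^{\alpha/\tau}$ corresponds to $(N/K)^{d/(2\tau K)}$, and no choice of $K'$ removes it. At a fixed target, moving from $K'=1$ to $K'=2$ saves a factor of order $1+\alpha$. All further increases together save only a constant factor.

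### 7.2 Gaussian matrices

The same law governs a typical matrix, at a different scale.

**Theorem 3.** *Fix $K'$, $\lambda$ and $\alpha>0$, and let $K\to\infty$ subject to (4). Suppose that $N/(K\ln K)\to\infty$ and $d\ln L/(2K)\to\alpha$. If $W$ has independent standard Gaussian entries and $G$ is independent of $W$, then $\operatorname{loss}(W,G)\to\varepsilon(\alpha)$ in probability.*

The proof is in Appendix A.4. For Gaussian matrices the transition therefore occurs at $K\asymp d\ln\ln(N/K)$.

### 7.3 A MIPS workload

The MIPS benchmark of Samaga et al. (2026) has $N\approx2^{20}$, $d=128$ and $K=1024$, so $dL/(2K)\approx0.43$. Evaluating (1) gives the following values.

| $K'$ | $B$ | Candidates | Expected recall $1-\varepsilon_0$ | Minimax recall $1-\varepsilon(0.43)$ |
|---|---|---|---|---|
| 1 | 65,536 | 65,536 | 0.992 | 0.82 |
| 2 | 4,096 | 8,192 | 0.991 | 0.79 |
| 4 | 1,024 | 4,096 | 0.996 | 0.77 |

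These are values of the limiting formulas, not measurements or finite-size bounds. The finite-size guarantee of Theorem 1 is weaker here, since $H/K\approx1.0$.

## 8 Conclusion

The expected recall of two-stage Top-$K$ is the endpoint $\alpha=0$ of a curve that describes its worst-case recall. One shuffle attains that curve for every matrix, and on the moment curve no layout does better.

**Limitations and Future Work.** Theorems 2 and 3 are asymptotic, with $K'$ and $K/B$ fixed. They show that bad queries exist but do not bound the cost of finding them. The moment curve is ill-conditioned, so its lower bound may not persist at low precision. We also leave open whether a layout tailored to a Gaussian matrix can beat Theorem 3.

## A Appendix

### A.1 Proof of Theorem 1

**Counting K-sets.** A small perturbation of the rows preserves every $K$-set, so assume general position. For $U\in\mathcal F(W)$, the pairs $(x,t)$ with $w_i\cdot x\ge t$ on $U$ and $w_i\cdot x\le t$ off $U$ form a nonzero pointed cone. An extreme ray gives an oriented hyperplane through exactly $d$ rows. All rows above it are in $U$, and none below it are. Hence
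$$|\mathcal F(W)|\le2^dQ_K,\tag{5}$$
where $Q_K$ counts oriented hyperplanes through $d$ rows with at most $K$ rows above.

Keep each row independently with probability $p=d/(K+d)$. Each such hyperplane becomes a facet of the sample with probability at least $p^d(1-p)^K\ge p^de^{-d}$. By the upper bound theorem (McMullen, 1970), $k$ points have at most $2\binom km$ oriented facets. Taking expectations gives $Q_Kp^de^{-d}\le2\binom Nmp^m$. With (5), this yields $\ln|\mathcal F(W)|\le H$.

**Overflow of one set.** After the shuffle, a fixed $U$ occupies a uniformly random set of $K$ positions. Generate this set by drawing $K$ positions with replacement and completing the distinct ones uniformly at random. Given the set, each of its positions was drawn once on average.

Let $\ell^*$ be the overflow of the $K$ draws, counted with multiplicity. Overflow is convex in the bucket counts, so Jensen's inequality gives, for $\theta>0$,
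$$\mathbb Ee^{\theta\ell(U)}\le\mathbb Ee^{\theta\ell^*}=\frac{K!}{B^K}[z^K]h_\theta(z)^B\le e\sqrt K\,e^{K\Lambda(\theta)}.\tag{6}$$
The last step uses $K!\le e\sqrt K(K/e)^K$ and $[z^K]h_\theta^B\le z^{-K}h_\theta(z)^B$.

By Markov's inequality and a union bound, the loss exceeds $(\alpha+\Lambda(\theta))/\theta$ with probability at most $|\mathcal F(W)|\,e\sqrt Ke^{-\alpha K}$. Choose $\alpha$ to make this equal to $\gamma$, and let $\theta$ run through a minimizing sequence in (1). ∎

### A.2 Proof of Theorem 2

Here $d=o(K)$, so $H\le(\alpha+o(1))K$. The upper bound follows from Theorem 1 with $\gamma=1/K$. The lower bound needs two lemmas.

**Lemma 1.** *Let $g_1,\dots,g_a\in[0,1]$ be increasing functions of coins, and let $g_1^*,\dots,g_a^*$ be independent with the same marginals. For every $t$,*
$$\Pr\Big[\sum g_i\ge t\Big]\ge\frac1a\Pr\Big[\sum g_i^*\ge t+1\Big].$$

*Proof.* We may assume $t\ge0$. We have $(X+Y-t)_+=\int\mathbf 1[X>u]\,\mathbf 1[Y>t-u]\,du$. If $X$ and $Y$ are increasing, Harris's inequality shows that the expectation cannot grow when $Y$ is replaced by an independent copy. Replacing the $g_i$ one at a time gives $\mathbb E(\sum g_i-t)_+\ge\mathbb E(\sum g_i^*-t)_+$. The left side is at most $a\Pr[\sum g_i\ge t]$, and the right side is at least $\Pr[\sum g_i^*\ge t+1]$. ∎

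A *certificate* for an increasing event is a set of coins that forces the event when they all equal 1.

**Lemma 2.** *Let $X$ count which of a family of increasing events hold. Suppose that whenever one holds, it has a certificate of at most $D$ coins that all equal 1. Then $\mathbb EX^2\le\mathbb EX\cdot\max_{|C|\le D}\mathbb E_CX$.*

*Proof.* Order the certificates of size at most $D$ for one event, and split the event according to the first one, $C$, whose coins all equal 1. Once $C$ is pinned, the failure of all earlier certificates is a decreasing event. By Harris's inequality, the conditional mean of $X$ on this part is at most $\mathbb E_CX$. Sum over parts and events. ∎

Fix any layout. By Section 2.1 and the monotonicity of $\ell$, it suffices to find at most $m$ intervals, with at most $K$ rows in total, whose union has large overflow.

Fix $0<\eta<\min(\alpha/3,1/7)$ and then a large integer $n$ with $2^{-n}\le\eta$. Constants in $O(\cdot)$ depend on $K',\lambda,\alpha,\eta$ but not on $n$. Terms $o(\cdot)$ refer to $K\to\infty$ with $\eta$ and $n$ fixed, and are uniform over layouts.

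**Step 1: The potential.** For $s\in[\eta\lambda,\lambda]$, $\beta\in[\eta,1/\eta]$, real $\zeta$ and integers $y\ge0$, define
$$v(y)=\beta\ln\mathbb E\exp\frac{f(y+P_s)-\zeta P_s}{\beta}+\zeta s,\qquad g(y)=v(y+1)-v(y),$$
where $P_s\sim\operatorname{Poisson}(s)$.

Mixtures of log-convex sequences are log-convex, so $g$ is nondecreasing. Also $0\le g\le1$, and $g(y)=1$ for $y\ge K'$. Hence $v(y)=f(y)+v(\min(y,K'))$. The Poisson identities $\mathbb E[P_s\phi(P_s)]=s\,\mathbb E\phi(P_s+1)$ and $\partial_s\mathbb E\phi(P_s)=\mathbb E[\phi(P_s+1)-\phi(P_s)]$ give
$$\partial_\zeta v=s\big(1-e^{(g-\zeta)/\beta}\big),\qquad\partial_sv=\zeta+\beta\big(e^{(g-\zeta)/\beta}-1\big).$$

For a law $\nu$ on $\{0,\dots,K'\}$, put $F(\nu,s,\beta)=\min_\zeta\sum_k\nu_kv(k)$. The second derivative in $\zeta$ is positive. So the minimizer is unique, lies in $[0,1]$, and satisfies
$$\sum_k\nu_ke^{(g(k)-\zeta)/\beta}=1.\tag{7}$$
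We use three properties of $F$.

1. By the implicit function theorem, $F$ has bounded second derivatives on its compact domain. At the minimizing $\zeta$, we have $\partial F/\partial\nu_k=v(k)$ and $\partial F/\partial s=\zeta$.
2. $F$ is convex in $\beta$. Indeed, $v$ is jointly convex in $(\beta,\zeta)$, being a linear term plus the perspective of a log moment generating function.
3. $F\le s$, as we see by taking $\zeta=1$.

We will select random intervals in rounds. Let $M$ be the number selected so far. Let $y_b$ count the selected rows in bucket $b$ with multiplicity, and let $\nu_b$ be the law of $\min(y_b,K')$. Each $y_b$ will be an increasing function of coins. With $\alpha'=\alpha-3\eta$, define
$$\Psi(\beta)=\sum_b\big[\mathbb Ef(y_b)+F(\nu_b,s,\beta)\big]+\beta(\alpha'K-L\,\mathbb EM)+\eta^3K\beta^2 .$$
We start with nothing selected and $s=\lambda$. By (2), initially $\Psi(\beta)\ge K\beta(\Lambda(1/\beta)+\alpha')$, so
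$$\min_\beta\Psi\ge K\varepsilon(\alpha').\tag{8}$$

Each round lowers $s$ by $\delta\lambda$ for some $\delta\in\{2^{-n},\dots,2^{-(2n-1)}\}$. We stop once $s\le2\eta\lambda$. There are at most $J=4^n$ rounds, and $\sum\delta\le1-\eta$.

**Step 2: Round $j$.** All parameters of the round are determined by the current law of the loads, so they are not random. Let $\beta$ minimize $\Psi$. Let $\zeta_b,v_b,g_b$ correspond to the minimizer for bucket $b$, and let $\bar\zeta$ be the average of the $\zeta_b$.

For a row $i\in G_b$, put
$$\zeta_i=\zeta_b,\qquad g_i=g_b(y_b),\qquad r_i=e^{(g_i-\zeta_i)/\beta},\qquad c_i=\mathbb E[r_i\ln r_i].$$
By (7), $\mathbb Er_i=1$. Since $|\ln r_i|\le1/\eta$, we have $0\le c_i\le1/\eta$.

*Cut.* Split the rows greedily from the left into maximal intervals $I$ with $\sum_I(c_i+\eta^2)\le L$, and discard the last one. For the others this sum exceeds $L-2/\eta$. For large $L$, therefore,
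$$\frac{\eta L}3\le|I|\le\frac L{\eta^2},\qquad\sum_Ic_i\le L-\frac{\eta^3L}3,\qquad\beta\sum_Ic_i\ge\beta L-\eta|I|-O(1).\tag{9}$$
Call $I$ *eligible* if
$$\sum_Ig_i\ge|I|(\bar\zeta-3\eta)+\beta L.\tag{10}$$
This is an increasing event.

The buckets have equal size, so the numbers $\zeta_i\in[0,1]$ have average $\bar\zeta$ over all rows. Intervals on which their average is at least $\bar\zeta-\eta$ therefore cover at least $\eta N-L/\eta^2\ge\eta N/2$ rows. Fix such an interval $I$.

Take independent copies $g_i^*$ for $i\in I$, with corresponding $r_i^*$. Under the measure with density $\prod_Ir_i^*$, the sum $\sum_I\ln r_i^*$ has mean $\sum_Ic_i$ and variance $O(L)$. It lies within $L^{2/3}$ of its mean with probability at least $1/2$. Under the original measure, this event has probability at least $\frac12\exp(-\sum_Ic_i-L^{2/3})$. On this event, (9) gives
$$\sum_Ig_i^*=\sum_I\zeta_i+\beta\sum_I\ln r_i^*\ge|I|(\bar\zeta-2\eta)+\beta L-O(L^{2/3}).$$
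For large $L$, this exceeds the threshold in (10) by more than 1. By Lemma 1 and (9), $I$ is eligible with probability at least $e^{-L+\eta^3L/4}$.

The expected number of rows in eligible intervals is thus at least $(\eta/2)Ke^{\eta^3L/4}$. There are at most $L/\eta^2$ possible lengths. We can therefore fix a length $a$ for which the number $X$ of eligible intervals of that length satisfies
$$\mathbb EX\ge KL/a,\qquad X\le N/a.\tag{11}$$

*Pin.* Put $D=(2K'L/\eta^2)^J$ and $\kappa_j=L^{-2(J+1-j)}/D$. Choose a set $S$ of existing coins that maximizes $\ln\mathbb E_SX-\kappa_j|S|$, and pin it permanently. All eligibility rules stay as already defined. Write $\mu=\mathbb E_SX\ge KL/a$.

Comparing $S$ with the empty set and using (11) gives $|S|\le L/\kappa_j$. By monotonicity and maximality, every further set $T$ of coins satisfies
$$\mu\le\mathbb E_{S\cup T}X\le e^{\kappa_j|T|}\mu.\tag{12}$$

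*Select.* Give each interval of length $a$ in the cut a fresh coin, equal to 1 with probability $q=\delta K/(a\mu)\le1/L$. Select the interval if it is eligible and its coin is 1. The loads remain increasing functions of the coins.

It remains to choose $\delta$. Let $u_b$ be the expected number of rows that this selection adds to bucket $b$. Then $\sum_bu_b=\delta K$, and each $u_b$ is proportional to $\delta$. We have $\min(1,u^2)=u\min(u,1/u)$, and $\min(u,1/u)$ sums to at most 4 along a geometric progression of ratio 2. Averaging over the $n$ allowed values, we can choose $\delta$ with
$$\sum_b\min(1,u_b^2)\le4\delta K/n.\tag{13}$$

**Step 3: Concentration.** Eligibility depends only on $\min(y_b,K')$ for at most $L/\eta^2$ buckets. It is therefore forced by the selection of at most $K'L/\eta^2$ earlier intervals. Each of those selections is forced by one coin and that interval's own eligibility. By induction over the rounds, certificates of size $D$ suffice.

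All rounds after round $j$ together pin at most $J/(L\kappa_j)$ coins, and $\kappa_jD\le L^{-2}$. Consider the law at the end of round $j$ or of any later round. By (12) and Lemma 2, the variable $X$ of round $j$ satisfies $\mathbb EX=(1+o(1))\mu$ and $\mathbb EX^2\le(1+o(1))\mu^2$.

The total number of pinned coins is bounded by a fixed power of $L$, which is $K^{o(1)}$ by (4). Let $M_j$ be the number of intervals selected in round $j$. Given the earlier coins, $M_j$ differs from a $\operatorname{Binomial}(X,q)$ variable by at most $K^{o(1)}$. Since $q\mu=\delta K/a=K^{1-o(1)}$, under each of these laws
$$\frac{M_j}{\delta K/a}\to1\quad\text{in mean square}.\tag{14}$$

**Step 4: Change in the potential.** Let $y^-\le y\le y^+$ be the loads in round $j$ before pinning, after pinning and after selection, coupled through the same coins. Apply (14) to the earlier rounds. It shows that pinning adds $o(K)$ rows and $o(K/L)$ intervals in expectation. With (13), we obtain
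$$\sum_b\|\nu_b^+-\nu_b^-\|_1=O(\delta K),\qquad\sum_b\|\nu_b^+-\nu_b^-\|_1^2=O(\delta K/n).$$
Here and in the rest of this step, we absorb $o(K)$ terms into $\delta K/n$.

By property 1, Taylor's theorem and $\delta\le1/n$, the sum over buckets in $\Psi(\beta)$ changes by at least
$$\sum_b\mathbb E\big[v_b(y_b^+)-v_b(y_b^-)\big]-\delta K\bar\zeta-O(\delta K/n).$$
Each $v_b$ is increasing and convex, so the bracket is at least $g_b(y_b)(y_b^+-y_b)$. Summed over $b$, this is the total of $g_i$ over the newly selected rows. By (10), its expectation is at least $\delta K(\bar\zeta-3\eta)+\beta L\delta K/a$.

Meanwhile, $\beta L\,\mathbb EM$ grows by $\beta L\delta K/a+o(K)$. The new potential therefore satisfies
$$\Psi^+(\beta)\ge\Psi(\beta)-3\eta\delta K-O(\delta K/n).$$

We must also allow the minimizer to move. By property 2 and the quadratic term, $\Psi(\beta')\ge\Psi(\beta)+\eta^3K(\beta'-\beta)^2$ for every $\beta'\in[\eta,1/\eta]$. By property 1 and $a\ge\eta L/3$, the derivative of $\Psi^+-\Psi$ is $O(\delta K)$. Hence $\min\Psi^+\ge\Psi^+(\beta)-O(\delta^2K)$.

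Summing over the rounds and using (8), we find that for large $n$ the final potential satisfies
$$\min_\beta\Psi\ge K(\varepsilon(\alpha')-4\eta).$$

**Step 5: Extracting a set.** At the end, property 3 gives $\sum_bF\le Bs\le2\eta K$, and the quadratic term is at most $\eta K$. So for every $\beta\in[\eta,1/\eta]$,
$$\mathbb E\sum_bf(y_b)+\beta(\alpha'K-L\,\mathbb EM)\ge K(\varepsilon(\alpha')-7\eta).$$
Taking $\beta=\eta$ gives
$$\mathbb E\sum_bf(y_b)\ge K\big(\varepsilon(\alpha')-(7+\alpha)\eta\big).\tag{15}$$
Taking $\beta=1/\eta$, and using $\mathbb E\sum_bf(y_b)\le\mathbb E\sum_by_b\le K$, gives $L\,\mathbb EM\le(\alpha'+2\eta)K=(\alpha-\eta)K$.

We have $Lm=(\alpha+o(1))K$ and $\sum\delta\le1-\eta$. By (14), both $M\le m$ and $\sum_by_b\le K$ hold with probability $1-o(1)$. By (14) and Cauchy–Schwarz, the remaining outcomes contribute $o(K)$ to (15).

A row that has been selected is selected again in a given round with probability at most $1/L$, unless the relevant coin is pinned. The expected number of repetitions is therefore $o(K)$. Removing one repetition lowers the overflow by at most 1.

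Some outcome thus gives a union of at most $m$ intervals, with at most $K$ rows, whose overflow is at least
$$K\big(\varepsilon(\alpha-3\eta)-(7+\alpha)\eta-o(1)\big).$$
Letting $\eta\to0$ completes the proof. ∎

### A.3 Proof of Corollary 1

**Upper bounds.** Since $h_\theta(z)\le e^z+\exp(ze^\theta-\theta K')$, we have $\ln h_\theta(z)\le z+\exp(ze^\theta-\theta K')$. Assume $\rho\ge e$.

For $K'=1$, take $z=\lambda$ and $e^\theta=\rho$. Then $\Lambda(\theta)\le e$, so $\varepsilon(\alpha)\le(\alpha+e)/\ln\rho$.

For $K'\ge2$, take $z=\lambda/2$ and $e^\theta=\rho\ln\rho$. Then $\Lambda(\theta)\le\ln2$, so $\varepsilon(\alpha)\le(\alpha+\ln2)/\ln(\rho\ln\rho)$. Solving for $\rho$ gives both upper bounds.

**Lower bounds.** Suppose $\varepsilon(\alpha)\le\tau$. Since $\varepsilon_0\ge1-\rho$, we have $\rho\ge1-\tau$. Let $\tau<\tau'<1/2$.

For $K'=1$, let $\pi$ give mass $\tau'\lambda$ to 2, mass $(1-2\tau')\lambda$ to 1, and the rest to 0. It has mean $\lambda$, satisfies $\mathbb E_\pi f=\tau'\lambda$, and has divergence at most $\lambda(1+\tau'\ln\rho)$. By (3), $1+\tau'\ln\rho>\alpha$. Letting $\tau'\to\tau$ gives $\rho\ge e^{(\alpha-1)/\tau}$.

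For $K'\ge2$, put $k=2+\alpha$ and $\sigma=\tau'/(1-1/k)<1$. Let $\pi$ be a mixture of two Poisson laws. The first has mean $K'k$ and weight $\sigma/(\rho k)$. The second has the mean that makes the overall mean $\lambda$, and this mean lies in $[0,\lambda]$.

Then $\mathbb E_\pi f\ge\tau'\lambda$, and convexity bounds the divergence by $\sigma\lambda\ln(\rho k)$. By (3), $\sigma\ln(\rho k)>\alpha$. Letting $\tau'\to\tau$ gives $\rho\ge e^{(\alpha-1)/\tau}/(2+\alpha)$. ∎

### A.4 Proof of Theorem 3

The rows are exchangeable, so we may take $G$ uniformly random. The hypotheses give $d\to\infty$ and $d=o(K)$. Let $\bar\Phi$ be the Gaussian upper tail.

**Upper bound.** The signed distance $Y$ from the origin to the randomly oriented affine hull of $d$ Gaussian points has law $\mathcal N(0,1/d)$ (see Leroux and Rademacher, 2023, Theorem 7). With $u=\bar\Phi(Y)$, this gives
$$\mathbb EQ_K=2\binom Nd\,\mathbb E\Pr[\operatorname{Binomial}(N-d,u)\le K].$$
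Take $p=d/(K+d)$. For $d\le K\le N/2$, the inner probability is at most $(1-p)^{-K}(1-pu)^{N-d}\le e^de^{-dNu/(4K)}$.

For $r=\bar\Phi(t)\le1/2$, we have $\Pr[u\le r]\le e^{-dt^2/2}$. The standard tail estimates give $e^{-t^2/2}\le\sqrt{2\pi}(1+t)r$ and $t^2\le2\ln(1/r)\le2L+2K/(Nr)$. So for an absolute constant $c$ and all $r>0$,
$$\Pr[u\le r]\le\big(c\sqrt L\,(r+K/N)\big)^d .$$

Let $\xi$ be an independent standard exponential variable. Since $\|\xi\|_d\le d$,
$$\mathbb Ee^{-dNu/(4K)}=\Pr\Big[u\le\frac{4K\xi}{dN}\Big]\le\Big(\frac{5c\sqrt L\,K}{N}\Big)^d .$$
By (5), $\ln\mathbb E|\mathcal F(W)|\le\frac d2\ln L+O(d\ln(eK/d))=(\alpha+o(1))K$. Markov's inequality and Theorem 1 give the upper bound.

**Many nearly disjoint K-sets.** Put $A=\ln L$. A spherical cap of Euclidean radius $r\le1$ has measure at most $r^{d-1}$. Hence there are $R=\lceil(\sqrt L/A)^{d-1}\rceil=e^{(\alpha+o(1))K}$ unit queries at pairwise distance at least $A/\sqrt L$.

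Choose $t$ with $\bar\Phi(t)=c'K/N$, where $c'$ is a large constant depending on $\alpha$. Then $t^2\sim2L$. By a Chernoff bound, with probability $1-o(1)$ each of the $R$ queries gives at least $K$ rows a score of $t$ or more.

A row that scores at least $t$ on two of the queries scores at least $2t$ on their sum. This has probability at most
$$\bar\Phi\big(t\sqrt{1+A^2/(4L)}\big)\le(c'K/N)e^{-A^2/8}.$$
The probability that $K/A$ rows do so is at most $(ec'Ae^{-A^2/8})^{K/A}=e^{-\omega(K)}$. Thus, with probability $1-o(1)$, there are $R$ $K$-sets whose pairwise intersections have size at most $K/A$. Fix such a $W$.

**Lower bound.** First assign the rows to buckets independently and uniformly. The local limit theorem, applied to the coefficient in (6) at the minimizing $z$, gives $K^{-1}\ln\mathbb Ee^{\theta\ell^*}\to\Lambda(\theta)$ for all real $\theta$. The function $\Lambda$ is smooth by the implicit function theorem.

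Its convex conjugate $\Lambda^*$ satisfies $\Lambda^*(\varepsilon_0)=0$ and, by (1), $\Lambda^*(\varepsilon(\alpha))\le\alpha$. On $(\varepsilon_0,\varepsilon(\alpha))$ it is therefore continuous and less than $\alpha$. For $x$ in that interval, the Gärtner–Ellis theorem gives
$$p(x):=\Pr[\ell^*\ge xK]=e^{-K\Lambda^*(x)+o(K)}.$$

Fix $\varepsilon_0<x_1<x_2<\varepsilon(\alpha)$, and let $Z$ count those of the $R$ sets with overflow at least $x_2K$. Then $\mathbb EZ=Rp(x_2)\to\infty$.

If two sets $U,U'$ are both counted, then $\ell(U'\setminus U)\ge(x_2-1/A)K$, and this event is independent of the buckets of $U$. So both are counted with probability at most $p(x_2)p(x_2-1/A)=p(x_2)^2e^{o(K)}$. The second moment method gives $\Pr[\operatorname{loss}\ge x_2]\ge e^{-o(K)}$.

An assignment with loss at least $x_2$ has a witnessing $K$-set. On that set it differs in at least $(x_2-x_1)K$ rows from every assignment with loss at most $x_1$. Talagrand's (1995) convex distance inequality, $\Pr[E]\Pr[d_T(\cdot,E)\ge r]\le e^{-r^2/4}$, now gives
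$$\Pr[\operatorname{loss}\le x_1]\,\Pr[\operatorname{loss}\ge x_2]\le e^{-(x_2-x_1)^2K/4}.$$
Hence the loss exceeds $x_1$ with probability $1-o(1)$.

Finally, equalize the buckets by moving uniformly chosen surplus rows into the vacancies at random. By symmetry, the result is a uniformly random layout. Since $N/B\gg\ln B$, with high probability every bucket gives up only an $o(1)$ fraction of its rows. A witnessing set fixed before this step then has $o(K)$ of its rows moved, with high probability. The loss remains at least $x_1-o(1)$, and we let $x_1\to\varepsilon(\alpha)$. ∎
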